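# Near-best approximation from noisy evaluations at random points: convergence estimates for arbitrary noise models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the approximation of a function in an $n$-dimensional space from $m$ noisy evaluations at independent points drawn from a known measure. The noise is the sum of a square-integrable offset and a fluctuation whose law may vary with the location inside a known, but otherwise arbitrary, set of laws. To this set we attach a scalar function, its Hellinger profile. We construct an estimator whose $L^2$ error is at most a constant times the sum of the $L^2$ best approximation error, the $L^2$ norm of the offset, and a noise term computed from the profile. The estimator needs an a priori bound on the norm of the target, which enters the estimate in probability through an iterated logarithm.

For every noise model we prove a lower bound of the same form. It holds in the worst case over spaces with given dimension and Christoffel constant, and also for tensor-product Chebyshev spaces in fixed dimension. The two bounds differ by constants, by a factor of order $\ln n$ in the sample size, and by the iterated logarithm. For centered noise with a moment of order $p\in(1,2]$, and for noise with a known sharp edge such as uniform noise, the noise terms match up to constants under essentially the usual stability condition. No computational efficiency is claimed.

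**Keywords:** approximation theory, noisy evaluations, Hellinger distance, large deviations, generic chaining, minimax rates, multivariate polynomial approximation.

**MSC:** 41A10, 41A25, 41A63, 62C20, 62G08.

## 1 Introduction

Suppose that a function $u$ is to be approximated in a linear space of dimension $n$ from noisy evaluations at $m$ random points. A convergence estimate should separate three sources of error: the distance from $u$ to the space, the systematic part of the noise (the *offset*), and its random part (the *fluctuations*). Migliorati, Nobile and Tempone [19] obtained estimates of this kind for discrete least squares under three noise models, building on [6, 7]. Weighted variants are studied in [4, 8]. The estimates in probability of [19] either contain the factor $1/\alpha$, where $1-\alpha$ is the confidence level, or measure the approximation error and the offset in $L^\infty$.

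Behind these results lies a broader question. Given what is known about the noise, what is the smallest noise term that can accompany the $L^2$ best approximation error and the $L^2$ norm of the offset, at a prescribed confidence level? The familiar term $\sigma^2n/m$ is not always the answer. It is unavailable when the variance is infinite, and far too large for uniform noise.

So far the question has been studied one family of laws at a time. Sub-Gaussian estimates under a variance assumption are given in [1, 17], under moment conditions on the design. The rate $(n/m)^{1-1/p}$ for noise with only a $p$-th moment appears in [22]. Rates faster than that of least squares are known for linear models with uniform noise [25] or symmetric log-concave noise [9], and for Hölder classes with one-sided errors [14]. The $\rho$-estimators of [3] apply to general noise densities, but they measure both the error and the bias in Hellinger distance, which for uniform noise is a truncated $L^1$ distance. For a single scalar parameter, the role of the Hellinger modulus is classical [12, 15], and its limits are examined in [10].

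In this paper a noise model is an arbitrary set $\mathcal P$ of laws on $\mathbb R$, and the law of the fluctuation may change from point to point inside $\mathcal P$. No moment, density, symmetry or shape condition is imposed. We define a profile $h(t)$, the squared Hellinger distance between the model and its translate by $t$ after both have been perturbed by small offsets. The space enters through $n$ and its Christoffel constant $K$.

Our results express the following principle. An error of height $t$ on a set of measure $a\ge1/K$ can be excluded when the information $m\,a\,h(t)$ exceeds $\min\{n,Ka\}+\ln(1/\alpha)$. The noise term is the largest norm $t\sqrt a$ of an error that cannot be excluded.

Theorem 1 is the upper bound, for a known sampling measure and a target with a known bound on its $L^2$ norm. Theorem 3 is the lower bound, in the worst case over spaces with given $n$ and $K$. They agree up to constants, a factor at most $2+\ln n$ in $m$, and an iterated logarithm added to $\ln(1/\alpha)$. For power-like profiles the logarithms disappear from the noise term (Theorem 4). For example, with uniform fluctuations of width $\sigma$ and under the sampling condition (12), we obtain with probability at least $1-\alpha$

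$$\|u-w\|^2\le C\Big(e_n(u)^2+\|\overline\eta\|^2+\sigma^2\,\frac{K\,(n+\ln^2(1/\alpha))}{m^2}\Big),$$

where $e_n(u)$ is the $L^2$ best approximation error and $\overline\eta$ is the offset. The last term is optimal in the worst case.

The estimator selects a function by pairwise tests, following Le Cam [16] and Birgé [5]; see also [2, 17]. Likelihood-type tests control the Hellinger loss. To control the $L^2$ loss instead, we weight the test at a point where two candidates differ by $t$ with $t^2/h(t)$. The weighted tests have exponential moments of very different orders, and the main work is to control them together. We use Talagrand's ellipsoid theorem [23], in the spirit of Rudelson's treatment of random submatrices [21], and Gaussian smoothing with the PAC-Bayesian inequality, as in [1].

Section 2 introduces the setting and the estimator. Section 3 contains the convergence estimates and the lower bound. Section 4 treats polynomial spaces. The intermediate results are proved in Section 5, and Section 6 concludes.

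## 2 Noisy evaluations at random points under a general noise model

Let $\mu$ be a known probability measure on $\Gamma\subseteq\mathbb R^d$, and let $\|\cdot\|$ be the norm of $L^2_\mu$. Let $V$ be a space of bounded functions with orthonormal basis $(\psi_i)$, and put $k_V:=\sum_i\psi_i^2$. We fix an integer $n\ge1$ and a number $K\ge n$ such that

$$\dim V=\int k_V\,d\mu\le n,\qquad \sup_{y\in\Gamma}k_V(y)\le K. \tag{1}$$

In particular $|v(y)|\le\sqrt K\|v\|$ for $v\in V$. We write $e_n(u):=\min_{v\in V}\|u-v\|$.

A *noise model* is a nonempty set $\mathcal P$ of Borel probability laws on $\mathbb R$. We observe

$$y_j\quad\text{and}\quad z_j=u(y_j)+\overline\eta(y_j)+\widetilde\eta_j,\qquad j=1,\dots,m,$$

where the pairs $(y_j,\widetilde\eta_j)$ are i.i.d. and $y_j\sim\mu$. The noise is *admissible* if $\overline\eta\in L^2_\mu$ and the conditional law of $\widetilde\eta_j$ given $y_j=y$ belongs to $\mathcal P$ for almost every $y$. The offset and the conditional laws are unknown.

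Let $H^2(Q,Q'):=\frac12\int(\sqrt{dQ}-\sqrt{dQ'})^2$. For densities $q,q'$ with respect to a common measure,

$$2H^2(q,q')\le\int\frac{(q-q')^2}{q+q'}\le4H^2(q,q'). \tag{2}$$

**Definition 1 (Hellinger profile).** *Let $\mathcal M(x)$ be the set of finite mixtures $\sum_i\pi_i\,P_i*B_i$, where $P_i\in\mathcal P$ and the $B_i$ are probability laws with $\sum_i\pi_i\int b^2\,dB_i(b)\le x^2$. For $\kappa\in(0,1/4]$ and $t>0$, set*

$$h(t)=h_\kappa(t):=\inf\{H^2(Q,Q'*\delta_t):\ Q,Q'\in\mathcal M(\kappa t)\}.$$

The parameter $\kappa$ will determine the constant in front of the best approximation error.

For $1/K\le a\le1$ define

$$s(a):=\min\{n,Ka\},\qquad D(a):=\Phi(s(a)),\qquad \Phi(x):=x\min\{(2+\ln(n/x))^2,\ 2+\ln n\}.$$

The function $\Phi$ increases on $(0,n]$, and $s(a)\le D(a)\le\min\{4n,(2+\ln n)s(a)\}$. The *noise term* and the *rate function* are

$$\mathcal E(M,L):=\sup\{t\sqrt a:\ M\,a\,h(t)\le D(a)+L\},$$

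$$J_M(r):=\inf\{M\,a\,h(t)-D(a):\ t\sqrt a\ge r\}.$$

Here $t>0$, $1/K\le a\le1$, and $\sup\emptyset=0$. The function $J_M$ is nondecreasing, and

$$r>\mathcal E(M,L)\ \Longrightarrow\ J_M(r)\ge L. \tag{3}$$

We define $\underline{\mathcal E}$ like $\mathcal E$, with $s(a)$ in place of $D(a)$. For $L\ge0$,

$$\underline{\mathcal E}(M,L)\le\mathcal E(M,L)\le\underline{\mathcal E}\Big(\frac M{2+\ln n},L\Big). \tag{4}$$

Unless stated otherwise, $c$ and $C$ denote positive absolute constants.

### 2.1 The estimator

Fix an a priori bound $\tau$ for $\|u\|$ and a resolution $\xi\in(0,\tau]$. Let $F$ be a finite $\xi$-net of the ball $\{v\in V:\|v\|\le\tau\}$, contained in that ball. For distinct $f,f'\in F$, formula (20) below defines a statistic $T(f,f')$, whose positive values favor $f'$. Put

$$R(f):=\max\{\|f'-f\|:\ f'\in F\setminus\{f\},\ T(f,f')>0\},\qquad \max\emptyset:=0.$$

The estimator $w$ is the first minimizer of $R$ in a fixed enumeration of $F$. It depends on $V,\mu,n,K,\mathcal P,\kappa,\tau$ and $\xi$. It uses neither the confidence level nor the values of $e_n(u)$ and $\|\overline\eta\|$.

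### 2.2 Previous analyses of discrete least squares

The noise models of [19] correspond to centered laws with variance at most $\sigma^2$, or with support in $[-\sigma,\sigma]$. If $m\ge CK\ln(4m/\alpha)$, then by [19, Theorem 2] the squared error of least squares is, with probability at least $1-\alpha$, at most

$$e_n(u)^2+\frac C\alpha\Big(e_n(u)^2+\|\overline\eta\|^2+\frac{\sigma^2n}m\Big).$$

For bounded noise, [19, Theorem 4] removes the factor $1/\alpha$. It uses the $L^\infty$ norms of the approximation error and of the offset, and its noise term is of order $\sigma^2n\ln(m/\alpha)/m$.

## 3 Convergence estimates

### 3.1 Estimates in probability and in expectation

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $\mathcal P$ be any noise model, let $V$ satisfy (1), let $\kappa\in(0,1/4]$, and put $M:=c\kappa^2m$. For every $u$ with $\|u\|\le\tau$, every admissible noise and every $r\ge\xi$,*

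$$\Pr\Big(\|u-w\|>\frac{201}\kappa\big(e_n(u)+\|\overline\eta\|+r\big)\Big)\le\sum_{i\ge0:\ 2^ir\le\tau}e^{-J_M(2^ir)}. \tag{5}$$

*In particular, for every $\alpha\in(0,1)$, with probability at least $1-\alpha$,*

$$\|u-w\|\le\frac{201}\kappa\Big(e_n(u)+\|\overline\eta\|+\xi+\mathcal E\Big(M,\ \ln\frac1\alpha+\ln\log_2\frac{2\tau}\xi\Big)\Big). \tag{6}$$

*Proof.* Put $\varepsilon:=\kappa/200$ and $\varrho_0:=(e_n(u)+\|\overline\eta\|+r)/\varepsilon$. The orthogonal projection of $u$ onto $V$ has norm at most $\tau$. Choose $f^*\in F$ within distance $\xi$ of it. Then both $\|u-f^*\|$ and $\|u+\overline\eta-f^*\|$ are at most $\varepsilon\varrho_0$.

Apply Theorem 7 of Section 5 to each power of two $\varrho\in[\varrho_0,4\tau)$. Number these powers increasingly from $i=0$. The $i$-th satisfies $2^ir\le\varepsilon\varrho\le\tau$. Since $J_M$ is nondecreasing, outside an event whose probability is bounded by the right-hand side of (5) we have

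$$T(f^*,f)<0<T(f,f^*)\qquad\text{for all }f\in F\text{ with }\|f-f^*\|\ge\varrho_0.$$

The first inequality gives $R(f^*)<\varrho_0$. The second gives $R(f)\ge\varrho_0$ for every such $f$. Hence $\|w-f^*\|<\varrho_0$ and $\|u-w\|\le(1+\varepsilon)\varrho_0$, which proves (5).

For (6), take $r=\xi+\mathcal E$ and use (3). The sum in (5) has at most $\log_2(2\tau/\xi)$ terms. □

**Theorem 2.** *Under the assumptions of Theorem 1, for every $r\ge\xi$,*

$$\mathbb E\|u-w\|^2\le\frac C{\kappa^2}\Big(e_n(u)^2+\|\overline\eta\|^2+r^2+\sum_{i\ge0:\ 2^ir\le\tau}4^ir^2e^{-J_M(2^ir)}\Big). \tag{7}$$

*Proof.* Let $Z:=(\frac\kappa{201}\|u-w\|-e_n(u)-\|\overline\eta\|)_+$. Then

$$\mathbb EZ^2\le r^2+\sum_{l\ge0}4^{l+1}r^2\Pr(Z>2^lr).$$

Apply (5) with $2^lr$ in place of $r$, and exchange the two sums. □

### 3.2 A lower bound for every noise model

In lower bounds, an estimator is any measurable function of the data with values in $L^2_\mu$.

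**Theorem 3.** *Let $\mu$ have no atoms, let $\mathcal P$ be any noise model, and let $e^{-m}\le\alpha\le1/16$. Suppose that $t>0$ and $a\in[1/K,1]$ satisfy*

$$64\,m\,a\,h_\kappa(t)\le s(a)+\ln(1/\alpha), \tag{8}$$

*and put $r:=t\sqrt a$. There is a space $V$ satisfying (1) with the following property. For every estimator $\widehat w$ there are $u\in V$ with $\|u\|\le r$ and an admissible noise with $\|\overline\eta\|\le2\kappa r$ such that*

$$\Pr(\|u-\widehat w\|\ge r/6)>\alpha.$$

*Proof.* Let $s:=\lfloor s(a)\rfloor$, so that $s\ge s(a)/2$. Let $V$ be spanned by the indicators of $s$ disjoint sets of measure $a/s$. Then $k_V\le s/a\le K$. Condition (8) implies $16\,m\,a\,h(t)\le\max\{s,\ln(1/\alpha)\}$, and Lemma 2 of Section 5 applies. □

To compare the two bounds, put $L=\ln(1/\alpha)$ and assume $\tau\ge\underline{\mathcal E}(64m,L)$. Suppose that every space satisfying (1) admits an estimator such that

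$$\Pr\Big(\|u-\widehat w\|\le\frac1{24\kappa}\big(e_n(u)+\|\overline\eta\|\big)+\mathcal N\Big)\ge1-\alpha$$

for all $\|u\|\le\tau$ and all admissible noises. Theorem 3 then forces

$$\mathcal N\ge\tfrac1{12}\,\underline{\mathcal E}(64m,L). \tag{9}$$

Conversely, if the constant $1/(24\kappa)$ is raised to $201/\kappa$, then (4) and (6) give a noise term of the same form. In it, $m$ is divided by $C\kappa^{-2}(2+\ln n)$ and an iterated logarithm is added to $L$.

### 3.3 Noise models with a power-like profile

Consider the following two families.

* **Moment models.** For $1<p\le2$, $\mathcal P$ consists of all centered laws with $\int|z|^p\,dP\le\sigma^p$. We set $\beta:=p/(p-1)\ge2$. The case $p=2$ contains the three noise models of [19].
* **Edge models.** For $0<\beta\le2$, $A\ge4$ and $x_0\in\mathbb R$, $\mathcal P$ consists of all laws on $[x_0,\infty)$ such that
$$A^{-1}(x/\sigma)^\beta\le P([x_0,x_0+x])\le A(x/\sigma)^\beta,\qquad 0<x\le\sigma.$$
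For suitable $A$ these include uniform and exponential laws ($\beta=1$), and beta laws with first shape parameter $\beta$.

Lemma 1 of Section 5 shows that in both cases, for all small $\kappa$,

$$c_0\min\{1,(t/\sigma)^\beta\}\le h_\kappa(t)\le c_0^{-1}(t/\sigma)^\beta,\qquad t>0, \tag{10}$$

where $c_0>0$ depends only on $p$ or on $A$. Define

$$\mathcal R(L)^2:=\begin{cases}\sigma^2\Big(\dfrac{n+L}m\Big)^{2/\beta},&\beta\ge2,\\[3mm] \sigma^2\Big(\dfrac Km\Big)^{2/\beta}\,\dfrac{n+L^{2/\beta}}K,&\beta\le2.\end{cases} \tag{11}$$

**Theorem 4.** *Assume the first inequality in (10), and take $\xi=\min\{\tau,\mathcal R(0)\}$. There is a constant $C$, depending only on $\beta$, $c_0$ and $\kappa$, such that the following holds for $\|u\|\le\tau$ and every admissible noise.*

*(i) If $\alpha\in(0,1)$ and*

$$m\ge CK\big(\ln(2m/\alpha)+\ln\ln(3+\tau/\sigma)\big), \tag{12}$$

*then with probability at least $1-\alpha$,*

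$$\|u-w\|\le C\big(e_n(u)+\|\overline\eta\|+\mathcal R(\ln(1/\alpha))\big).$$

*(ii) If $q>0$ and $m\ge C(1+q)K\ln(2m)$, then*

$$\mathbb E\|u-w\|^2\le C\big(e_n(u)^2+\|\overline\eta\|^2+\mathcal R(0)^2+\tau^2m^{-q}\big).$$

*(iii) If the second inequality in (10) also holds, then $\underline{\mathcal E}(64m,L)\ge\mathcal R(L)/C$ for all $L\ge0$.*

For the moment and edge models, (10) holds for arbitrarily small $\kappa$. In the setting of (9), the order of the noise term in (i) is therefore optimal whatever fixed constant is allowed in front of $e_n(u)+\|\overline\eta\|$. The same is true when $\mathcal P$ is a single uniform law of width $\sigma$, since then $h_\kappa(t)\le t/\sigma$.

*Proof.* Constants in this proof may depend on $\beta$, $c_0$ and $\kappa$. We first show that

$$c_0M>K(2+\ln n+L)\ \Longrightarrow\ \mathcal E(M,L)\le C\mathcal R(L). \tag{13}$$

The hypothesis gives $c_0Ma>D(a)+L$ for all $a\ge1/K$. Any pair $(a,t)$ in the definition of $\mathcal E$ therefore has $t<\sigma$, and hence

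$$at^2\le C\sigma^2a^{1-2/\beta}\Big(\frac{D(a)+L}m\Big)^{2/\beta}.$$

If $\beta\ge2$, use $a\le1$ and $D(a)\le4n$. If $\beta<2$, write $s=s(a)\in[1,n]$ and use $a\ge s/K$ to obtain

$$at^2\le\frac{C\sigma^2}K\Big(\frac Km\Big)^{2/\beta}\Big(s\,(2+\ln(n/s))^{4/\beta}+L^{2/\beta}\Big)\le C\mathcal R(L)^2.$$

This proves (13). We also note that $\mathcal R(L+x)\le C(1+x)^{1/\beta}\mathcal R(L)$ for $x\ge0$, and that $\mathcal R(0)\ge\sigma m^{-1/\beta}$.

For (i), put $L=\ln(1/\alpha)$, $L_i=L+2\ln(i+2)$ and $r=C'\mathcal R(L)$ with $C'\ge1$. The indices in (5) satisfy $i\le\log_2(m^{1/\beta}\tau/\sigma)$. Since $n\le K\le m$, condition (12) ensures the hypothesis of (13) for each of the corresponding $L_i$. For $C'$ large we have $2^ir>\mathcal E(M,L_i)$. By (3), the sum in (5) is at most $\sum_ie^{-L_i}\le\alpha$.

For (ii), argue in the same way with $r=C'\mathcal R(0)$ and $L_i=\min\{2^{i\beta},q\ln m\}$. The sum in (7) is at most $Cr^2+\frac43\tau^2m^{-q}$.

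For (iii), take $t=\sigma\big(c_0(s(a)+L)/(64ma)\big)^{1/\beta}$. Use $a=1$ if $\beta\ge2$, and the better of $a=n/K$ and $a=1/K$ if $\beta<2$. □

## 4 The case of polynomial approximation

Let $\Gamma=[-1,1]^d$, and let $\mu$ be the product measure with univariate density proportional to $(1-y)^{\theta_1}(1+y)^{\theta_2}$. Let $\Lambda\subset\mathbb N_0^d$ be a downward closed set of cardinality $n$, and let $V=\mathbb P_\Lambda$ be spanned by the monomials with exponents in $\Lambda$. By [6, 18], condition (1) holds in every dimension with $K=n^\gamma$, where

$$\gamma=2\max\{\theta_1,\theta_2\}+2\quad\text{if }\theta_1,\theta_2\in\mathbb N_0,\qquad\gamma=\frac{\ln3}{\ln2}\quad\text{if }\theta_1=\theta_2=-\tfrac12.$$

For these measures, Theorems 1, 2 and 4 thus hold with constants independent of $d$. We record one case of Theorem 4(ii).

**Corollary 1.** *Consider one of these measures and an edge model with parameters $\beta$, $A$ and $\sigma$. If $\|u\|\le\tau$, $q>0$ and $m\ge C(1+q)n^\gamma\ln(2m)$, then*

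$$\mathbb E\|u-w\|^2\le C\Big(e_n(u)^2+\|\overline\eta\|^2+\sigma^2\,\frac{n^{1+\gamma(2/\beta-1)}}{m^{2/\beta}}+\tau^2m^{-q}\Big),$$

*where $C$ depends only on $\beta$ and $A$.*

As an illustration, take uniform sampling, uniform noise and no offset. Suppose that $e_n(u)=O(n^{-\zeta})$ with $\zeta>1/2$ along a known sequence of downward closed sets. The choice $n\asymp m^{2/(2\zeta+3)}$ gives a root mean-square error $O(m^{-2\zeta/(2\zeta+3)})$. The least-squares estimate gives $O(m^{-\zeta/(2\zeta+1)})$. For $\zeta>3/2$ the new rate is faster than $m^{-1/2}$.

For the Chebyshev measure, the lower bound holds for the polynomial spaces themselves, again for every noise model.

**Theorem 5.** *Let $\theta_1=\theta_2=-1/2$, $\Lambda=\{0,\dots,q-1\}^d$, $n=q^d$ and $K=(2q-1)^d$. Let $\mathcal P$ be any noise model and let $e^{-m}\le\alpha\le1/16$. There is $C=C(d,\kappa)$ such that, whenever $t>0$ and $a\in[1/K,1]$ satisfy*

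$$C\,m\,a\,h_\kappa(t)\le s(a)+\ln(1/\alpha),$$

*the following holds for some $r\in[t\sqrt a,Ct\sqrt a]$. For every estimator $\widehat w$ there are a function $u$ and an admissible noise with*

$$\|u\|\le r,\qquad e_n(u)+\|\overline\eta\|\le3\kappa r,\qquad\Pr(\|u-\widehat w\|\ge r/6)>\alpha.$$

*Proof.* In the variables $y_i=\cos\vartheta_i$, the measure is uniform on $[0,\pi]^d$. Divide this cube into $b^d$ equal cubes, where $b\le q$.

In one variable, the even periodic extension of a step function $u$ on this grid satisfies $\|u(\cdot+x)-u\|^2\le(4b|x|/\pi)\|u\|^2$ for $|x|\le\pi/b$. Jackson's inequality [11, Chapter 7] bounds the $L^2$ error of trigonometric approximation of degree less than $q$ by $C\sup_{|x|\le1/q}\|u(\cdot+x)-u\|$. Applying it in each variable gives $e_n(u)\le Cd\sqrt{b/q}\,\|u\|$ for step functions on the grid. If $b=1$, the error is zero.

Choose $b=\max\{1,\lfloor c\kappa^2q/d^2\rfloor\}$. Then $e_n(u)\le\kappa\|u\|$ for all such step functions, and $b^d\ge c'K$ with $c'=c'(d,\kappa)>0$. Select $s=\lceil ab^d\rceil$ cubes, of total measure $a'=s/b^d$. We have $a\le a'\le(1+1/c')a$ and $s\ge c's(a)$. For $C$ large, Lemma 2 applies to these cubes and gives the claim with $r=t\sqrt{a'}$. □

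## 5 Intermediate results

We first prove the two lemmas used for the examples and for the lower bounds.

**Lemma 1.** *The inequalities (10) hold for the moment models when $\kappa\le1/4$, and for the edge models when $\kappa\le1/(32A)$.*

*Proof.* Let $Q,Q'\in\mathcal M(\kappa t)$, and let $q,q'$ be densities of $Q$ and $Q'*\delta_t$ with respect to a common measure.

*Moment models.* The two means differ by at least $t/2$. By Hölder's inequality, $\beta\ge2$ and (2),

$$\frac t2\le\Big(\int|z|^p(q+q')\Big)^{1/p}\Big(\int\frac{|q-q'|^\beta}{(q+q')^{\beta-1}}\Big)^{1/\beta}\le2(\sigma+2t)\big(4H^2(q,q')\big)^{1/\beta}.$$

This is the lower bound. For the upper bound, let $\pi=(2t^p/\sigma^p)^{1/(p-1)}$. We may assume $\pi<1$, since $h\le1$. The laws $P=\delta_0$ and $P'=(1-\pi)\delta_{-t}+\pi\delta_{t(1-\pi)/\pi}$ belong to $\mathcal P$, and $H^2(P,P'*\delta_t)\le\pi$.

*Edge models.* Assume $x_0=0$, and put $G(x)=\min\{1,(x/\sigma)^\beta\}$ and $S=(-\infty,t/2]$. Write $b$ for the offset in either mixture. Chebyshev's inequality and $\beta\le2$ give

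$$Q(S)\ge(1-16\kappa^2)\frac{G(t/4)}A\ge\frac{G(t)}{32A},$$

$$(Q'*\delta_t)(S)\le A\,\mathbb E\big[G(|b|)\mathbf 1_{\{|b|\ge t/2\}}\big]\le4A\kappa^2G(t)\le\frac{G(t)}{256A}.$$

The lower bound follows from $H^2(q,q')\ge\frac12\big(\sqrt{Q(S)}-\sqrt{(Q'*\delta_t)(S)}\big)^2$.

For the upper bound, let $P$ and $P'$ have distribution functions $G(x)$ and $G(\min\{2x,x+t\})$ on $[0,\infty)$. Both belong to $\mathcal P$, because $A\ge4$. The laws $P$ and $P'*\delta_t$ coincide on $(2t,\infty)$, so $H^2(P,P'*\delta_t)\le G(2t)$. □

**Lemma 2.** *Let $\mu$ have no atoms, let $e^{-m}\le\alpha\le1/16$, and put $L=\ln(1/\alpha)$. Let $\Gamma_1,\dots,\Gamma_s$ be disjoint sets of measure $a/s$, and assume $16\,m\,a\,h(t)\le\max\{s,L\}$. For every estimator $\widehat w$ there are $\theta\in\{0,1\}^s$ and an admissible noise with $\|\overline\eta\|\le2\kappa t\sqrt a$ such that, for the target $u_\theta=t\sum_l\theta_l\mathbf 1_{\Gamma_l}$,*

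$$\Pr\big(\|u_\theta-\widehat w\|\ge t\sqrt a/6\big)>\alpha. \tag{14}$$

*Proof.* Choose $Q_0,Q_1\in\mathcal M(\kappa t)$ such that $h':=H^2(Q_0,Q_1*\delta_t)$ satisfies $8mah'<\max\{s,L\}$. Consider first an ideal experiment in which, given $y\in\Gamma_l$, the observation has law $Q_{\theta_l}*\delta_{t\theta_l}$. Outside these sets it has a fixed law in $\mathcal P$. We use the standard testing bounds of [24, Chapter 2].

Suppose $L\ge s$, and compare $\theta=(0,\dots,0)$ with $\theta=(1,\dots,1)$. Since $ah'<1/8$, the squared Hellinger affinity of the two samples is

$$(1-ah')^{2m}\ge e^{-4mah'}>\sqrt\alpha.$$

Every test therefore errs under one of the two hypotheses with probability greater than $\sqrt\alpha/4\ge\alpha$. The two targets are at distance $t\sqrt a$, so (14) holds for one of them.

Suppose $L<s$. If two values of $\theta$ differ in one coordinate, the squared Hellinger distance between the samples is at most $mah'/s\le1/8$. Their total variation distance is then at most $1/2$. Estimate $t\theta_l$ by rounding the mean of $\widehat w$ on $\Gamma_l$ to $\{0,t\}$. By Assouad's lemma, for some $\theta$ the expected number of wrong coordinates is at least $s/4$. With probability at least $1/7>\alpha$, at least $s/8$ coordinates are then wrong. On that event $\|u_\theta-\widehat w\|^2\ge at^2/32$, and (14) holds again.

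It remains to realize the ideal experiment. Split each $\Gamma_l$ into $N'$ sets of equal measure. Independently on each of them, draw a component $i$ of the mixture $Q_{\theta_l}$ and a number $b\sim B_i$. Use $P_i$ as the law of the fluctuation and $b$ as the offset on that set. Elsewhere let the offset be zero.

As $N'\to\infty$, the probability that two sample points fall in the same small set tends to zero. The averaged law of the data therefore converges in total variation to that of the ideal experiment. By the law of large numbers, $\|\overline\eta\|\le2\kappa t\sqrt a$ with probability tending to one. Since (14) is strict in the ideal experiment, some realization has both required properties. □

### 5.1 Scalar tests and a multiscale decomposition

The next lemma adapts the classical construction of tests between convex sets of laws [5, 15, 16]. Its bounds are affine in $b^2$, which will allow us to integrate them against an unbounded offset.

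**Lemma 3.** *Let $t\ne0$ and $h:=h_\kappa(|t|)>0$. There is a bounded continuous function $\varphi_t$ such that, for all $P\in\mathcal P$, $b\in\mathbb R$ and $0\le\lambda\le h/(8t^2)$, both*

$$\int e^{\lambda\varphi_t(z+b)}\,dP(z)\qquad\text{and}\qquad\int e^{-\lambda\varphi_t(z+t+b)}\,dP(z)$$

*are at most $1+\lambda(-t^2+16\kappa^{-2}b^2)$.*

*Proof.* Put $x=\kappa|t|$, and let $U$ be the uniform law on $[-x/2,x/2]$. Let $\mathcal C$ be the convex set of pairs $(q,v)$, where $q$ is the Lebesgue density of a finite mixture $\sum_i\pi_iP_i*\delta_{b_i}*U$ with $P_i\in\mathcal P$, and $v=\sum_i\pi_ib_i^2$. If $v\le x^2/2$, the mixture belongs to $\mathcal M(x)$.

For $(q,v),(q',v')\in\mathcal C$ write $q'_t=q'(\cdot-t)$. For $\phi\in L^\infty(\mathbb R)$ with $|\phi|\le1/2$, consider

$$\Psi:=\int(\phi+\phi^2)\,q+\int(-\phi+\phi^2)\,q'_t-\frac h{x^2}(v+v').$$

The choice $\phi=(q'_t-q)/(2(q+q'_t))$ and (2) give

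$$\min_\phi\Psi\le-\frac12H^2(q,q'_t)-\frac h{x^2}(v+v')\le-\frac h2.$$

The last step holds because either $v+v'\ge x^2/2$, or both mixtures belong to $\mathcal M(x)$. For $t<0$ one exchanges the roles of the two mixtures in Definition 1.

The set of functions $\phi$ is convex and weak-$*$ compact. The functional $\Psi$ is convex and weak-$*$ lower semicontinuous in $\phi$, and affine on $\mathcal C\times\mathcal C$. Under these conditions Ky Fan's minimax theorem [13] gives $\min\sup\Psi=\sup\min\Psi$. Hence there is a single $\phi$ for which

$$A_0:=\sup_{\mathcal C}\Big[\int(\phi+\phi^2)q-\frac{hv}{x^2}\Big],\qquad A_1:=\sup_{\mathcal C}\Big[\int(-\phi+\phi^2)q'_t-\frac{hv'}{x^2}\Big]$$

satisfy $A_0+A_1\le-h/2$. Both numbers lie in $[-1/4,3/4]$. Thus $o:=(A_0-A_1)/2$ satisfies $|o|\le1/2$, $A_0\le o-h/4$ and $A_1\le-o-h/4$.

For $0\le\theta\le1$ we have $e^{\theta\phi}\le1+\theta(\phi+\phi^2)$. Using $e^{-\theta o}(1+\theta o)\le1$ and $\frac12\le e^{-\theta o}\le2$, we obtain

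$$\int e^{\theta(\phi-o)}q\le e^{-\theta o}\Big(1+\theta o-\frac{\theta h}4+\frac{\theta hv}{x^2}\Big)\le1-\frac{\theta h}8+\frac{2\theta hv}{x^2}.$$

The same bound, with $v'$, holds for $\int e^{-\theta(\phi-o)}q'_t$. Set $\varphi_t:=(8t^2/h)\,(\phi-o)*U$ and $\theta=8t^2\lambda/h$. Jensen's inequality with respect to $U$, followed by these bounds for the mixture $P*\delta_b*U$, proves the lemma. □

We set $\varphi_t:=0$ if $t=0$ or $h(|t|)=0$.

We shall use the following form of Talagrand's ellipsoid theorem [23, Theorem 4.1.4].

**Theorem 6 (Ellipsoid theorem).** *Let $B$ be the unit ball of a finite-dimensional Euclidean space, equipped with a second norm. Put $N_0=1$ and $N_i=2^{2^i}$ for $i\ge1$. Suppose that, for every $i\ge0$, $B$ is covered by $N_i$ balls of radius $S2^{-i/2}$ in the second norm. Then there are successively finer partitions $\mathcal A_i$ of $B$, with at most $N_i$ cells, such that*

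$$\sup_{v\in B}\ \sum_{i\ge0}2^i\operatorname{diam}(\mathcal A_i(v))^2\le CS^2.$$

*Here $\mathcal A_i(v)$ is the cell containing $v$, and diameters refer to the second norm.*

From now on $B$ is the unit ball of $V$. We write $\mathsf g:=\sum_i\mathsf g_i\psi_i$, where the $\mathsf g_i$ are independent standard Gaussian variables. Put

$$t_l:=2^l\sqrt{(l+1)K/n},\qquad l\ge0,$$

and let $N$ be the largest integer with $t_N\le\sqrt K$, that is, with $4^N(N+1)\le n$.

**Lemma 4.** *Let $0<\varepsilon\le1/8$. There are finite partitions $\mathcal B_0,\dots,\mathcal B_N$ of $B$, each refining the next, with the following properties. Every cell $A\in\mathcal B_l$ carries a weight $\ell_l(A)>0$ and a measurable function $g_{l,A}$ with finitely many values, and $\sum_{A\in\mathcal B_l}e^{-\ell_l(A)}\le1$. If $v\in B$ lies in the cells $A_l\in\mathcal B_l$ and $g_l:=g_{l,A_l}$, then:*

*(a) the sets $S_l:=\{g_l\ne0\}$ are disjoint, and $\|v-\sum_lg_l\|\le9\varepsilon$;*

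*(b) on $S_l$ we have $\varepsilon\le|g_l|\le\min\{6t_l,\sqrt K\}$, and also $|g_l|\ge t_l/2$ if $l\ge1$;*

*(c) $\sum_l4^l\ell_l(A_l)\le Cn/\varepsilon^2$.*

*Proof.* Equip $V$ with the Orlicz norm

$$\|v\|_*:=\inf\Big\{x>0:\ \int\big(e^{v^2/x^2}-1\big)\,d\mu\le\frac nK\Big\}.$$

*Covering numbers.* We have $\mathbb Ee^{\mathsf g(y)^2/(4K)}=(1-k_V(y)/(2K))^{-1/2}\le1+k_V(y)/(2K)$. By Markov's inequality, the symmetric set $W:=\{\|v\|_*\le2\sqrt K\}$ has Gaussian measure at least $1/2$.

We now follow the usual proof of the dual Sudakov inequality [20]. If points $v_j\in B$ are more than $\delta$ apart in $\|\cdot\|_*$, the sets $(4\sqrt K/\delta)v_j+W$ are disjoint. Each has Gaussian measure at least $\frac12e^{-8K/\delta^2}$. Thus $B$ is covered by $2e^{8K/\delta^2}$ balls of radius $\delta$. Also $B\subseteq W$, since $v^2\le K$ for $v\in B$. Theorem 6 therefore gives partitions with

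$$\sum_i2^i\operatorname{diam}(\mathcal A_i(v))^2\le CK,\qquad v\in B. \tag{15}$$

*The partitions.* Put $\delta_l:=\varepsilon2^l\sqrt{K/n}$. Let $i_l=i_l(v)$ be the first $i$ with $\operatorname{diam}\mathcal A_i(v)\le\delta_l$. By (15), $i_l$ is bounded on $B$. The cells $A_l:=\mathcal A_{i_l}(v)$ form a finite partition $\mathcal B_l$, which refines $\mathcal B_{l+1}$. Set $\ell_l(A_l):=2^{i_l+1}$. Then

$$\sum_{A\in\mathcal B_l}e^{-\ell_l(A)}\le\sum_{i\ge0}(2e^{-2})^{2^i}<1.$$

For fixed $i\ge1$, the indices $l$ with $i_l=i$ satisfy $\delta_l<\operatorname{diam}\mathcal A_{i-1}(v)$. The sum of $\delta_l^2$ over them is thus at most $\frac43\operatorname{diam}(\mathcal A_{i-1}(v))^2$. For the indices with $i_l=0$ we use $\sum_{l\le N}\delta_l^2\le K$. With (15) this gives $\sum_l\ell_l(A_l)\delta_l^2\le CK$, which is (c).

*The functions.* Choose a representative in every cell, and let $v_l$ be that of $A_l$. For $y\in\Gamma$, let $l(y)$ be the largest $l\in\{1,\dots,N\}$ with $|v_l(y)|\ge t_l$, or $0$ if there is none. Define

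$$\widetilde g_l:=v_l\,\mathbf 1_{\{l(y)=l,\ |v_l|\le2t_{l+1}\}}.$$

Let $g_l$ be $\widetilde g_l$ rounded toward zero to a multiple of $\varepsilon$. This function depends only on $v_l,\dots,v_N$, and hence only on $A_l$. The supports are disjoint. Property (b) follows from $2t_{l+1}\le6t_l$, $|v_l|\le\sqrt K$ and $t_l\ge1$.

*The error.* Since $\|v-v_l\|_*\le\delta_l$, we have $\|v-v_0\|^2\le\delta_0^2n/K=\varepsilon^2$. On $E_l:=\{|v-v_l|>2\varepsilon t_l\}$ we have $(v-v_l)^2/\delta_l^2>4(l+1)$. As $x/(e^x-1)$ is decreasing,

$$\int_{E_l}(v-v_l)^2\,d\mu\le\delta_l^2\,\frac nK\,\frac{4(l+1)}{e^{4(l+1)}-1}\le\varepsilon^22^{-l}. \tag{16}$$

We claim that, pointwise,

$$\Big(v-\sum_l\widetilde g_l\Big)^2\le9\varepsilon^2v^2+(v-v_0)^2+25\sum_l(v-v_l)^2\mathbf 1_{E_l}. \tag{17}$$

Fix $y$ and put $l=l(y)$. Suppose first that $|v_l|\le2t_{l+1}$. The claim is clear if $l=0$ or $y\in E_l$. Otherwise $|v-v_l|\le2\varepsilon t_l\le2\varepsilon|v_l|$, and hence $|v-v_l|\le3\varepsilon|v|$.

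Suppose next that $|v_l|>2t_{l+1}$. Then $l<N$, because $t_{N+1}>\sqrt K$, and $|v_{l+1}|<t_{l+1}<|v_l|/2$. Choose $k\in\{l,l+1\}$ maximizing $|v-v_k|$. Then $|v-v_k|>|v_l|/4>t_{l+1}/2$. It follows that $y\in E_k$ and $|v|\le|v_l|+|v-v_l|\le5|v-v_k|$. This proves (17).

By (16), the integral of (17) is at most $60\varepsilon^2$. Rounding adds at most $\varepsilon$ to the norm, and (a) follows. □

### 5.2 A large deviation estimate for the comparisons

Take $\varepsilon:=\kappa/200$ in Lemma 4. For $0\le l\le N$ put

$$\nu_l:=\frac{\varepsilon t_l}{\sqrt K},\qquad s_l:=\frac K{t_l^2}=\frac n{4^l(l+1)},\qquad D_l:=s_l\min\{(l+1)^2,N+1\}. \tag{18}$$

Directly from these definitions,

$$D_l\ge n4^{-l},\qquad D_{l+1}\le\tfrac12D_l,\qquad D_N\ge1,\qquad\sum_{l=0}^N\frac{s_l}{D_l}\le3. \tag{19}$$

For distinct $f,f'\in F$, let $\varrho\in2^{\mathbb Z}$ satisfy $\varrho/2<\|f'-f\|\le\varrho$. Let $g_0,\dots,g_N$ be the functions that Lemma 4 associates with $v=(f'-f)/\varrho$. The statistic used in Section 2.1 is

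$$T(f,f'):=\sum_{l=0}^N\sum_{j=1}^m\mathbb E_{\mathsf g}\Big[\varphi_{\varrho g_l(y_j)}\big(z_j-f(y_j)-\varrho\nu_l\,\mathsf g(y_j)\big)\Big]. \tag{20}$$

The expectation is over the Gaussian function only.

**Theorem 7.** *Let $M=c\kappa^2m$, where $c$ is a sufficiently small absolute constant, and let the noise be admissible. Fix $f^*\in F$ and $\varrho\in2^{\mathbb Z}$ with $\|u+\overline\eta-f^*\|\le\varepsilon\varrho$. With probability at least $1-e^{-J_M(\varepsilon\varrho)}$,*

$$T(f^*,f)<0<T(f,f^*)\qquad\text{for all }f\in F\text{ with }\varrho/2<\|f-f^*\|\le\varrho.$$

*Proof.* Write $u_*:=u+\overline\eta$ and $L:=J_M(\varepsilon\varrho)$. We may assume $L>0$.

*Step 1: admissible exponents.* Put

$$\lambda_l:=\frac{\max\{D_l,L\}}{288\,M\varrho^2}.$$

We check that Lemma 3 applies with $\lambda=\lambda_l$ to every test used at level $l$. Let $x$ be a nonzero value of some $|g_{l,A}|$, and put $t=\varrho x$ and $a=\min\{1,x^{-2}\}$. By Lemma 4(b),

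$$1/K\le a\le1,\qquad t\sqrt a\ge\varepsilon\varrho,\qquad s(a)\ge s_l/36.$$

Since $n/s_l\ge4^l$ and $n\ge4^N$, we get $D(a)\ge\Phi(s_l/36)\ge D_l/36$. The definition of $J_M$ now gives

$$\frac{h(t)}{t^2}\ge\frac{a\,h(t)}{\varrho^2}\ge\frac{D(a)+L}{M\varrho^2}\ge8\lambda_l.$$

*Step 2: exponential moments.* Group the levels into blocks. Each level with $D_l>L$ forms a block by itself. The remaining levels, if any, form one last block. Then $\lambda_l$ has a constant value $\lambda_I$ on each block $I$. Let $l_I$ be the smallest level in $I$.

Consider a parameter $\omega=(A,(f_l)_{l\in I})\in\mathcal B_{l_I}\times V^I$. The cell $A$ determines $g_l$ and $S_l$ for all $l\in I$. Define

$$X_\omega:=\sum_{l\in I}\sum_{j=1}^m\varphi_{\varrho g_l(y_j)}\big(z_j-f_l(y_j)\big),$$

$$Y^\pm_\omega:=\sum_{l\in I}\int_{S_l}\big(-\varrho^2g_l^2+16\kappa^{-2}(b_l^\pm)^2\big)\,d\mu,$$

where $b_l^+:=u_*-f_l$ and $b_l^-:=u_*-f_l-\varrho g_l$.

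At each point at most one level contributes to $X_\omega$. Apply Lemma 3 conditionally on $y_j$, and then integrate over $y_j$. By independence,

$$\mathbb Ee^{\pm\lambda_IX_\omega}\le(1+\lambda_IY_\omega^\pm)^m\le e^{m\lambda_IY_\omega^\pm}. \tag{21}$$

*Step 3: uniformity.* Let $\pi_I$ be the measure, of total mass at most one, that gives weight $e^{-\ell_{l_I}(A)}$ to the cell $A$ and under which the $f_l$ are independent with the laws of $f^*+\varrho\nu_l\mathsf g$. Put $x_I:=L+2+N-l_I$, so that $2\sum_Ie^{-x_I}\le e^{-L}$. By (21) and Markov's inequality, with probability at least $1-e^{-L}$,

$$\int e^{\lambda_I(\pm X_\omega-mY^\pm_\omega)}\,d\pi_I(\omega)\le e^{x_I}\qquad\text{for all blocks and both signs.}$$

We work on this event. For a probability measure $\pi'$ with finite relative entropy $\mathrm{KL}(\pi',\pi_I)$, Jensen's inequality gives

$$\int(\pm X_\omega-mY_\omega^\pm)\,d\pi'\le\frac{\mathrm{KL}(\pi',\pi_I)+x_I}{\lambda_I}, \tag{22}$$

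provided that the integrand is integrable.

Take a pair $(f,f')$ with $\varrho/2<\|f'-f\|\le\varrho$, one of whose members is $f^*$. Let $A_l$ be the cells of $v=(f'-f)/\varrho$. In (22), choose $\pi'$ so that $A=A_{l_I}$ and the $f_l$ are independent with the laws of $f+\varrho\nu_l\mathsf g$. Then $X_\omega$ is bounded and $Y^\pm_\omega$ is quadratic in Gaussian variables, so both are integrable. The $\pi'$-means of $X_\omega$, summed over the blocks, equal $T(f,f')$. Since $\|f-f^*\|\le\varrho$,

$$\mathrm{KL}(\pi',\pi_I)\le\ell_{l_I}(A_{l_I})+\sum_{l\in I}\frac{s_l}{2\varepsilon^2}.$$

The geometric decay in (19) gives $\sum_IL/\max\{D_{l_I},L\}\le3$ and $D_l\ge2^{N-l}$. With Lemma 4(c) and the other bounds in (19), we obtain

$$\sum_I\frac{\mathrm{KL}(\pi',\pi_I)+x_I}{\max\{D_{l_I},L\}}\le3+\sum_{l=0}^N\frac{\ell_l(A_l)+s_l/(2\varepsilon^2)+2+N-l}{D_l}\le\frac C{\varepsilon^2}.$$

The right-hand sides of (22) therefore sum to at most $CM\varrho^2/\varepsilon^2$. This is at most $m\varrho^2/10$ if $c$ is small enough.

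*Step 4: the drift.* Put $g:=\sum_lg_l$. Since $1/2<\|v\|\le1$ and $\varepsilon\le1/800$, Lemma 4(a) gives $1/5\le\|g\|^2\le5/4$.

The Gaussian perturbations add $\varrho^2\sum_l\nu_l^2\int_{S_l}k_V\,d\mu$ to the mean of $\sum_l\int_{S_l}(b_l^\pm)^2\,d\mu$. For $l=0$ we use $\int k_V\,d\mu\le n$. For $l\ge1$ we use $k_V\le K$ and Lemma 4(b). This gives

$$\sum_l\nu_l^2\int_{S_l}k_V\,d\mu\le\varepsilon^2+\varepsilon^2\sum_{l\ge1}t_l^2\mu(S_l)\le\varepsilon^2(1+4\|g\|^2)\le6\varepsilon^2.$$

Sum (22) over the blocks. As the sets $S_l$ are disjoint,

$$\pm\frac{T(f,f')}m\le-\frac{\varrho^2}5+\frac{16}{\kappa^2}\big(\|b^\pm\|^2+6\varepsilon^2\varrho^2\big)+\frac{\varrho^2}{10}, \tag{23}$$

where $b^+:=u_*-f$ and $b^-:=u_*-f-\varrho g=u_*-f'+\varrho(v-g)$.

Use the plus sign when $f=f^*$ and the minus sign when $f'=f^*$. In both cases $\|b^\pm\|\le10\varepsilon\varrho$. The middle term of (23) is then at most $16\cdot106\,\varrho^2/200^2<\varrho^2/20$. The right-hand side of (23) is negative, which proves the theorem. □

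## 6 Conclusions

For every noise model, the noise term in near-best $L^2$ approximation from random points is controlled by a scalar testing problem between the model and its translates, both perturbed by small offsets. In the worst case over spaces with given $n$ and $K$, the upper and lower bounds agree up to the constants and logarithms described in Section 3.2. For moment and edge models, under condition (12), the noise term is determined up to constants, including its dependence on the confidence level.

The estimator requires the sampling measure, the noise model and an a priori bound on $\|u\|$. It searches a net whose size is exponential in $n$, and the constant in front of $e_n(u)$ is not close to one. We do not know whether the same estimates can be attained in polynomial time for general noise models, or whether the logarithmic gap can be closed for irregular profiles.
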